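\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\iu}{\mathrm i}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\adj}{adj}

\title{On normal Toeplitz-plus-Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the $n\times n$ matrix, $n\ge3$, with ones next to the main diagonal and zeros elsewhere. The functions of a Hermitian matrix that differs from $A$ only in its four corners are normal and Toeplitz-plus-Hankel. We determine all the other normal Toeplitz-plus-Hankel matrices, except possibly some that have exactly six distinct eigenvalues, placed at the vertices of a complete quadrilateral. For real, complex symmetric and persymmetric matrices there is no exception, so the classification is complete. Seven families are found. In the first, the eigenspaces of the eigenvalues outside one straight line are spanned by eigenvectors of a boundary value problem for $A$. In five families the eigenvalues lie on a conic. The remaining family comes from perturbations by a rank-one matrix $yy^T$, where the real vector $y$ need not have any structure. The proof constructs a plane curve of degree at most four that is singular at the relevant eigenvalues.
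\end{abstract}

\section{Introduction}

This paper deals with the normal matrices of the form $N=(t_{j-i}+h_{i+j})_{i,j=1}^n$, that is, with normal Toeplitz-plus-Hankel (T+H) matrices. The best known examples come from
\[
A_{\alpha,\beta}=\begin{bmatrix}
\alpha&1\\ 1&0&1\\ &\ddots&\ddots&\ddots\\ &&1&0&1\\ &&&1&\beta
\end{bmatrix}.
\]
Bini and Meini \cite{bm} found a basis of the algebra $\mathcal P_{\alpha,\beta}$ generated by $A_{\alpha,\beta}$ that displays each member as a T+H matrix. For real $\alpha,\beta$ these matrices are normal. For $\alpha,\beta\in\{-1,0,1\}$ they are diagonalized by sine and cosine transforms \cite{bc,bdf}. The other two corners may be modified as well; see \cite{bbb,sm} for T+H algebras and for functions of difference matrices. We address the converse question: \emph{which T+H matrices have an orthonormal basis of eigenvectors?}

Call \emph{complete quadrilateral} a set of four real lines that meet in six distinct points of the plane, its vertices. Let $N$ be a normal T+H matrix of order $n\ge3$, and assume at least one of the following conditions:
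\begin{itemize}
\item the set of eigenvalues of $N$ is not the vertex set of a complete quadrilateral;
\item $N$ is real, symmetric or persymmetric.
\end{itemize}
We prove in Theorems~\ref{th:main} and~\ref{th:real} that $N$ belongs to one of the seven families of Definition~\ref{def:types}, all of whose members are normal and T+H. The first condition holds whenever the number of distinct eigenvalues is not six. We have not decided whether some matrix violating both conditions lies outside the seven families.

The first family includes the Hermitian T+H matrices and the algebras $\mathcal P_{\alpha,\beta}$ with real parameters. Five families correspond to the affine types of conics: ellipse, hyperbola, parabola, parallel lines and crossing lines. Each of these six families is described through boundary conditions for the recurrence $v_{j-1}+v_{j+1}=\lambda v_j$ and through linear equations.

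The remaining family is of a different nature. Take $\alpha,\beta,\epsilon\in\R$ and $y\in\R^n$. Let $v_1,\dots,v_n$ be real orthonormal eigenvectors of $A_{\alpha,\beta}+\epsilon yy^T$, and suppose that $y^Tv_k\ne0$ for all $k$. Then
\begin{equation}\label{eq:new}
N=\sum_{k=1}^n\frac{(e_1+\iu e_n)^Tv_k}{y^Tv_k}\,v_kv_k^T
\end{equation}
is a normal T+H matrix. For $n\ge6$ the data can be chosen so that the eigenvalues lie on no conic and no eigenvector satisfies the above recurrence.

The corresponding problem for Toeplitz matrices was solved in the 1990s \cite{fkkl,gelfgat,ito}. The one for Hankel matrices was solved by Chugunov and Ikramov \cite{ci}. For the sum of the two structures, known as the normal T+H problem, we are aware only of particular solutions, such as those in \cite{chugunov}. The recent paper \cite{bmm} characterizes when a product of two T+H matrices is again T+H. Our use of boundary conditions parallels the use of perturbed shifts for truncated Toeplitz operators in \cite{ct,sedlock}. The idea of attaching a determinantal curve to a commuting pair goes back to Burchnall and Chaundy \cite{bch}. The identity that opens the proof of Lemma~\ref{lem:vessel} is a form of Liv\v sic's vessel condition \cite{lkmv}. The point exploited here is that our curves are \emph{singular} at the eigenvalues.

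Section~\ref{sec:prel} introduces the boundary conditions. Section~\ref{sec:fam} defines the seven families, and Section~\ref{sec:conic} treats eigenvalues on a conic. The classification is proved in Section~\ref{sec:curve}. Section~\ref{sec:special} removes the exception for real, symmetric and persymmetric matrices. Section~\ref{sec:concl} states what is left open.

\section{Preliminaries}\label{sec:prel}

Throughout, $n\ge3$, $A=A_{0,0}$, $E=[e_1,e_n]$, and $A_K=A+EKE^T$ for a $2\times2$ matrix $K$. We denote by $J$ the flip matrix and set $V_\pm=\ker(J\mp I)$. A matrix $N$ is persymmetric if $JN^TJ=N$. We rely on the following criterion from \cite{bbb}.

\begin{theorem}\label{th:cross}
A matrix $X$ is T+H if and only if $(AX-XA)_{i,j}=0$ for $2\le i,j\le n-1$.
\end{theorem}

Let matrices act on $W=\C^n\times\C^n$ by $X(u,u')=(Xu,Xu')$. The Hermitian form
\[
\omega\big((u,u'),(v,v')\big)=\iu\,(v^*u'-v'^*u)
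\]
has signature $(n,n)$ and satisfies $\omega(Xw,w')=\omega(w,X^*w')$. For a subspace $R\subset W$, write $R^*$ for its $\omega$-orthogonal complement. If $R$ is the graph of a matrix, then $R^*$ is the graph of its conjugate transpose. We call $R$ \emph{neutral} if $R\subset R^*$ and \emph{self-adjoint} if $R=R^*$. For any Hermitian form of signature $(n,n)$, every neutral subspace lies in a neutral subspace of dimension $n$.

A vector $v\ne0$ is an \emph{eigenvector} of $R$ with eigenvalue $d/c\in\C\cup\{\infty\}$ if $(cv,dv)\in R$, where $(c,d)\neq(0,0)$. The \emph{rotations} $(u,u')\mapsto(cu+du',-du+cu')$, with $c,d$ real and $c^2+d^2=1$, preserve $\omega$ and commute with all matrices.

If $R$ is self-adjoint, eigenvectors for distinct eigenvalues in $\R\cup\{\infty\}$ are orthogonal. Hence a suitable rotation removes the eigenvalue $\infty$ and turns $R$ into the graph of a Hermitian matrix $H$. A matrix leaves $R$ invariant exactly when it commutes with $H$. In particular, $R$ has an \emph{eigenbasis}
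\[
l_k=(c_kv_k,d_kv_k),\qquad c_k,d_k\in\R,\quad c_k^2+d_k^2=1,\quad v_1,\dots,v_n\text{ orthonormal}.
\]
The same remarks apply inside $V\times V$ for any subspace $V\subset\C^n$.

Now set
\[
S=\{(u,Au)\mid u_1=u_n=0\},\qquad\text{so that}\qquad S^*=\{(u,Au+Ec)\mid u\in\C^n,\ c\in\C^2\}.
\]
These spaces have dimensions $n-2$ and $n+2$, and both are invariant under $J$. Theorem~\ref{th:cross} becomes
\begin{equation}\label{eq:th}
X\text{ is T+H}\iff\omega(XS,S)=0\iff XS\subset S^*.
\end{equation}

A \emph{boundary condition} is a subspace $R$ with $S\subset R\subset S^*$. To explain the name, identify $(u,u')\in S^*$ with the sequence $u_0,\dots,u_{n+1}$ such that $u'_j=u_{j-1}+u_{j+1}$. Then $R$ is defined by linear equations in $u_0,u_1,u_n,u_{n+1}$. Its eigenvectors with finite eigenvalue $\lambda$ satisfy
\begin{equation}\label{eq:rec}
v_{j-1}+v_{j+1}=\lambda v_j,\qquad 2\le j\le n-1.
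\end{equation}
The generic boundary condition of dimension $n$ is the graph of some $A_K$. We shall also meet $R_\pm=S+(S^*\cap(V_\pm\times V_\pm))$, for which $R_+^*=R_-$.

A \emph{resolvent matrix} is a matrix $B$ such that $\{(Bu,u+\lambda Bu)\mid u\in\C^n\}$ is a boundary condition for some real $\lambda$. An example is $(A_K-\lambda I)^{-1}$.

\begin{lemma}\label{lem:S}
\begin{enumerate}
\item[(a)] $S$ has no eigenvectors.
\item[(b)] A unitary matrix $Q$ with $QS=S$ has the form $e^{\iu\varphi}e^{\iu\theta J}$ with $\varphi,\theta\in\R$.
\item[(c)] A boundary condition of dimension at most $n$ that has every real number as an eigenvalue is $R_+$ or $R_-$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The equations $v_1=0$ and $Av=\lambda v$ force $v=0$, and so does $(0,v)\in S$.

(b) Let $I_j$ be the space of vectors whose first $j$ and last $j$ entries vanish. Then $QI_1=I_1$ and $QA=AQ$ on $I_1$. Since $I_{j+1}=\{u\in I_j\mid Au\in I_j\}$ for $j\ge1$, the matrix $Q$ preserves every $I_j$. Being unitary, it preserves the span of $e_j,e_{n+1-j}$ for each $j$.

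If $n=2m$, the restriction of $Q$ to the span of $e_m,e_{m+1}$ commutes with the compression of $A$, which is the flip. If $n=2m-1$, then $e_m$ and $Ae_m=e_{m-1}+e_{m+1}$ are eigenvectors of $Q$ with the same eigenvalue, and $e_{m-1}-e_{m+1}$ is an eigenvector by unitarity. In both cases $Q$ agrees with some $aI+bJ$ on the space $I_j$ of dimension two or three. The agreement extends to $\C^n$, since $I_{j-1}=I_j+AI_j$ when $\dim I_j\ge2$. A unitary matrix $aI+bJ$ has the stated form.

(c) First let the dimension be $n$. Write the two defining equations as $M_+x_++M_-x_-=0$, where $x_\pm\in\C^2$ are the values $(u_0,u_1)$ of the symmetric and antisymmetric parts of the sequence. The matrix $[M_+,M_-]$ has rank two. For $\lambda=2\cos\theta$, $0<\theta<\pi$, the symmetric and antisymmetric solutions of \eqref{eq:rec} give
\[
x_+(\theta)=\big(\cos\tfrac{n+1}2\theta,\ \cos\tfrac{n-1}2\theta\big)^T,\qquad
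x_-(\theta)=\big(\sin\tfrac{n+1}2\theta,\ \sin\tfrac{n-1}2\theta\big)^T,
\]
and by assumption $\det[M_+x_+(\theta),M_-x_-(\theta)]=0$. The four products of an entry of $x_+$ and an entry of $x_-$ span $\sin\theta$, $\sin(n-1)\theta$, $\sin n\theta$, $\sin(n+1)\theta$, so they are linearly independent. Thus $\det[M_+x,M_-x']=0$ for all $x,x'$. As the rank is two, $M_+=0$ or $M_-=0$, which is the claim.

A boundary condition of smaller dimension lies in infinitely many of dimension $n$. These cannot all be $R_\pm$, so this case does not occur.
\end{proof}

We also need an elementary fact on plane curves. A singular point of a polynomial $F(\xi,\eta)$ is a common zero of $F$ and its gradient. By a conic we mean the zero set of a nonzero polynomial of degree at most two.

\begin{lemma}\label{lem:curve}
Let $\Sigma\subset\R^2$ consist of singular points of a nonzero complex polynomial $F$ of degree at most four. Then either $\Sigma$ lies on a real conic, or $F$ is the product of the equations of a complete quadrilateral with vertex set $\Sigma$. If $\deg F\le2$, then $\Sigma$ lies on a real line.
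\end{lemma}
\begin{proof}
The last claim holds because the gradient is affine. For the first it suffices to find a complex conic, since we may take real or imaginary parts.

Suppose that $F=q^2r$ with $q$ nonconstant. If $\deg q=2$, use $q=0$. If $\deg q=1$, use the line $q=0$ together with a line through the singular points of $r$.

If $F$ is square-free, with irreducible factors of degrees $d_i$, it has at most $\sum_i\binom{d_i-1}2+\sum_{i<j}d_id_j$ singular points. This number is at most five, unless there are four linear factors, in which case it is six. Five points lie on a conic. If $\Sigma$ has six points, each of the four lines contains three of them and is therefore real.
\end{proof}

\section{Seven families of normal matrices}\label{sec:fam}

Write $N=X+\iu Y$ with $X,Y$ Hermitian. Then $N$ is normal and T+H if and only if $X$ and $Y$ are commuting T+H matrices. This property is preserved by invertible real affine changes of the pair $(X,Y)$, so we list pairs up to such changes.

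\begin{definition}\label{def:types}
We define seven types of pairs $(X,Y)$ of Hermitian matrices. In types 1 and 6, $v_1,\dots,v_k$ are orthonormal eigenvectors of a self-adjoint boundary condition, with $0\le k\le n$.
\begin{enumerate}
\item $Y=\sum_{j=1}^k\eta_jv_jv_j^*$, and $X$ is a T+H matrix having each $v_j$ as an eigenvector.
\item Let $L\subset W$ be self-adjoint with a real eigenbasis $l_k=(c_kv_k,d_kv_k)$. Suppose that $S=(S\cap L)\oplus\C s$, where $s$ is real and $\omega(s,l_k)\ne0$ for all $k$. For a real vector $t\in S^*$ put
\[
Z_t=\sum_{k=1}^n\frac{\omega(t,l_k)}{\omega(s,l_k)}\,v_kv_k^T.
\]
Then $X=UZ_tU^*$ and $Y=UZ_{t'}U^*$, where $t,t'\in S^*$ are real and $U=e^{\iu\theta J}$, $\theta\in\R$.
\item (Ellipse.) $X+\iu Y$ is unitary and maps a self-adjoint boundary condition onto a self-adjoint boundary condition.
\item (Hyperbola.) $Y=X^{-1}$, and $XR=R^*$ for a boundary condition $R$.
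\item (Parabola.) $Y=X^2$, and $XS\subset R$ for a self-adjoint boundary condition $R$.
\item (Parallel lines.) $X=\sum_{j=1}^kv_jv_j^*$, and $Y$ is a T+H matrix that commutes with $X$.
\item (Crossing lines.) $X$ and $Y$ are T+H matrices with $XV=0$ and $YV^\perp=0$, where $V$ is $V_+$ or an invariant subspace of a resolvent matrix.
\end{enumerate}
A matrix is \emph{of type $j$} if it equals $aX+bY+cI$ with $a,b,c\in\C$ and $(X,Y)$ of type $j$.
\end{definition}

Here are some representative members. Let $K$ be real symmetric and $f$ a real function. All the functions of $A_K$ are of type 1. We obtain type 3 from $X+\iu Y=e^{\iu\theta J}e^{\iu f(A_K)}$, and type 5 from $X=f(A_K)+cJ$ with $c$ real. Type 6 is obtained from a spectral projection $X$ of $A_K$ and $Y=f(A_K)+c(XJ+JX-J)$.

Now let $K$ be any real matrix for which $A_K$ has distinct real eigenvalues, with real right and left eigenvectors $v_j$ and $w_j$. Then $X=\sum_j\xi_jw_jw_j^T$, with real $\xi_j\neq0$, gives type 4. The pair $X=\sum_{j\le k}\xi_jw_jw_j^T$, $Y=\sum_{j>k}\eta_jv_jv_j^T$ is of type 7.

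\begin{proposition}\label{pr:suff}
Every matrix of one of the types 1--7 is normal and T+H.
\end{proposition}
\begin{proof}
In each case $XY=YX$ is immediate. By \eqref{eq:th}, a matrix that maps one boundary condition into another is T+H. This settles types 1, 3, 4 and 6, and type 7 needs no argument. In type 5, $X$ is T+H and $\omega(X^2S,S)=\omega(XS,XS)=0$.

For type 2 it is enough to consider $Z=Z_t$, since $US=S$. Put $S'=S\cap L$. From $ZL\subset L$ we get $\omega(ZS',S')=0$. By construction $\omega(Zs-t,l_k)=0$ for all $k$, so $Zs\in t+L$ and $\omega(Zs,S')=0$. Finally, $\omega(Zs,s)$ is real because $Z$ is Hermitian, and imaginary because $Z$ and $s$ are real. Hence $\omega(ZS,S)=0$.
\end{proof}

Suppose that $\epsilon\ne0$ and $(y_2,\dots,y_{n-1})\neq0$. Then the matrix \eqref{eq:new} is of type 2, with $L$ the graph of $A_{\alpha,\beta}+\epsilon yy^T$, $t=(0,e_1)$ and $t'=(0,e_n)$. Indeed, for $s=(u,Au)$ we have $\omega(s,l_k)=-\iu c_k\epsilon\,(y^Tu)(y^Tv_k)$, while $\omega(t,l_k)=\iu c_ke_1^Tv_k$. This type cannot be omitted from the list.

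\begin{proposition}\label{pr:new}
For every $n\ge6$, some matrices of the form \eqref{eq:new} are of none of the types 1 and 3--7.
\end{proposition}
\begin{proof}
Take $\alpha=1$, $\beta=0$, and first $\epsilon=0$. The entries of $v_k$ are proportional to $\cos(j-\frac12)\theta_k$, where $\theta_k=\frac{2k-1}{2n+1}\pi$. The ratios $|e_n^Tv_k/e_1^Tv_k|=2\sin(\theta_k/2)$ are distinct. So, by choosing $y$, we can put the eigenvalues of $N$ at arbitrary nonzero points of $n$ distinct lines through the origin.

Choose three of them non-collinear and let three others tend to infinity. No conic passes through the six limit points, since it would contain the line at infinity. Thus, for a nonempty open set of vectors $y$, the eigenvalues lie on no conic. Pick $y$ in this set so that no $\mu$ satisfies $y_{j-1}+y_{j+1}=\mu y_j$ for both $j=3$ and $j=4$.

For small $\epsilon\ne0$ the eigenvalues are still distinct and on no conic, which excludes types 3--7. Moreover, no $v_k$ lies in the span of $e_1,e_n$. If $v_k$ satisfied \eqref{eq:rec}, rows $2,\dots,n-1$ of its eigenvalue equation would make $(y_2,\dots,y_{n-1})$ proportional to the same part of $v_k$. This contradicts the choice of $y$. So type 1 would require $k=0$ in Definition~\ref{def:types}, and the eigenvalues would be collinear.
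\end{proof}

\section{Eigenvalues on a conic}\label{sec:conic}

We begin the proof of the converse with the five conic types.

\begin{lemma}\label{lem:proj}
Let $P_1,\dots,P_m$ be T+H orthogonal projections with sum $I$. Then some self-adjoint boundary condition has $n$ orthonormal eigenvectors, each in the range of one $P_j$.
\end{lemma}
\begin{proof}
We have $\omega(P_jS,P_jS)=\omega(P_jS,S)=0$. Extend $P_jS$ to a self-adjoint subspace of $\ran P_j\times\ran P_j$. The sum of these subspaces is self-adjoint and contains $S$.
\end{proof}

\begin{proposition}\label{pr:conic}
A normal T+H matrix whose eigenvalues lie on a real conic is of one of the types 3--7.
\end{proposition}
\begin{proof}
After an affine change, one of the equations $X^2+Y^2=I$, $XY=I$, $Y=X^2$, $X^2=X$, $XY=0$ holds.

In the first case $U=X+\iu Y$ is unitary and $S+U^*S$ is neutral. Extend this space to a self-adjoint $R$. Both $R$ and $UR$ contain $S$, so we have type 3.

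In the second case the form $\omega(X\cdot,\cdot)$ is nondegenerate and vanishes on $\C^n\times\{0\}$, so its signature is $(n,n)$. It vanishes on $S+X^{-1}S$, and hence on an $n$-dimensional space $R\supset S+X^{-1}S$. Then $R^*=XR\supset S$, so $R$ is a boundary condition and we have type 4.

In the third case $S+XS$ is neutral, which gives type 5. In the fourth, Lemma~\ref{lem:proj} gives type 6.

Suppose finally that $XY=0$. Consider pairs of subspaces $R,R'\supset S$ with
\[
\omega(R,R')=0,\qquad XR\subset R',\qquad YR'\subset R.
\]
One such pair is $(S+YS,\,S+XS)$. Take a maximal pair, and let $w\in R'^*$. Since $\omega(Xw,R)=0$ and $YXw=0$, maximality gives $Xw\in R'$. Maximality then gives $w\in R$. So $R'=R^*$, and $R$ is a boundary condition with $XR\subset R^*$ and $YR^*\subset R$.

Assume that some real $\lambda$ is not an eigenvalue of $R$. The map $\rho(u,u')=u'-\lambda u$ is injective on $R$. It maps $R^*$ onto $\C^n$, because $v\perp\rho(R^*)$ means $(v,\lambda v)\in R$. In particular $\rho(S^*)=\C^n$, so $R$ extends to a boundary condition on which $\rho$ is bijective. Let $B$ be its resolvent matrix and put $V=\ran Y$. Each $v\in V$ equals $\rho(Yw)$ for some $w\in R^*$, and $Yw\in R\cap(V\times V)$. Hence $Bv\in V$, and we have type 7. If some real $\lambda$ is not an eigenvalue of $R^*$, exchange $X$ and $Y$.

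In the remaining case, Lemma~\ref{lem:S}(c) allows us to assume that $R=R_+$ and $R^*=R_-$. Let $v_\pm(\lambda)\in V_\pm$ be the nonzero solution of \eqref{eq:rec}. Up to a factor, it is the only eigenvector of $R_\pm$ for $\lambda$. Its entries, read from the middle outwards, are polynomials of degrees $0,1,2,\dots$ in $\lambda$, apart from a possible central zero. So any infinite set of these vectors spans $V_\pm$.

We have $Xv_+(\lambda)=a(\lambda)v_-(\lambda)$ and $Yv_-(\lambda)=b(\lambda)v_+(\lambda)$, with $ab=0$. Suppose that $b$ vanishes infinitely often; the case of $a$ is symmetric. Then $YV_-=0$. If $XV_+=0$, we have type 7. Otherwise $a$ has finitely many zeros and $XV_+=V_-$. Then $\ran Y\subset V_+\cap\ker X$ has dimension at most one. The eigenvalues lie on two parallel lines, and this case has been treated.
\end{proof}

\section{The spectral curve}\label{sec:curve}

Let $X,Y$ be commuting Hermitian T+H matrices with joint spectrum $\Sigma\subset\R^2$. For $p=(\xi_p,\eta_p)\in\Sigma$, let $V_p$ be the joint eigenspace, $P_p$ the orthogonal projection onto it, and $W_p=V_p\times V_p$.

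Call a subspace $R\supset S$ \emph{admissible} if $\omega(ZR,R)=0$ for $Z=I,X,Y$. By \eqref{eq:th}, $S$ is admissible. Fix a maximal admissible subspace $R$ and write $\dim R=n-\nu$, where $\nu\in\{0,1,2\}$. The form $\omega$ induces a form of signature $(\nu,\nu)$ on $R^*/R$. By maximality,
\begin{equation}\label{eq:max}
w\in W_p\cap R^*,\quad\omega(w,w)=0\quad\Longrightarrow\quad w\in R.
\end{equation}
If $R=S$, then \eqref{eq:max} and Lemma~\ref{lem:S}(a) show that
\begin{equation}\label{eq:nowave}
(cv,dv)\notin S^*\qquad\text{for }0\ne v\in V_p\text{ and }(c,d)\in\R^2\setminus\{0\}.
\end{equation}

The following lemma splits the analysis into two cases.

\begin{lemma}\label{lem:dich}
At least one of the following statements holds.
\begin{enumerate}
\item[(A)] After an invertible real linear change of $(X,Y)$, the conditions $r\in R$ and $Xr\in R$ imply $Yr\in R$.
\item[(B)] $R=S$, and there is a self-adjoint boundary condition $\widehat R$ such that $\{w\in\widehat R\mid Xw,Yw\in\widehat R\}$ has dimension at least $n-3$.
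\end{enumerate}
\end{lemma}
\begin{proof}
Let $M=\{r\in R\mid Xr,Yr\in R\}$, and consider the pencil $X+tY:R/M\to R^*/R$. If it is injective for some real $t$, then (A) holds for $(X+tY,Y)$.

Otherwise the pencil has a nonzero polynomial null vector $\sum_{j=0}^ks_jt^j$. Choose one of minimal degree. Then $k\ge1$, by the definition of $M$. In $R^*/R$ we have
\[
b_0:=Xs_0=0,\qquad b_j:=Xs_j=-Ys_{j-1}\quad(1\le j\le k),\qquad b_{k+1}:=-Ys_k=0.
\]
For a null vector of minimal degree, $b_1,\dots,b_k$ are linearly independent \cite[Ch.~XII, \S3]{gant}.

Commutativity gives
\begin{equation}\label{eq:swap}
\omega(Xw,Yw')=\omega(Yw,Xw'),\qquad w,w'\in W.
\end{equation}
Hence $\omega(b_i,b_{j+1})=\omega(b_{i+1},b_j)$ for $0\le i,j\le k$. The matrix $(\omega(b_i,b_j))_{i,j=0}^{k+1}$ is thus Hankel. Its first row and last column vanish, so it is zero. It follows that $k\le\nu\le2$.

Represent the $s_j$ by vectors of $R$. Suppose that $k=1$, and put $b=Xs_1\notin R$. We have $Xb\in-YXs_0+XR$ and $Yb=XYs_1$, where $Xs_0,Ys_1\in R$. So $b,Xb,Yb$ lie in $XR+YR\subset R^*$. From $Xb,Yb\in R^*$ we get $\omega(b,XR+YR)=0$. Hence $R+\C b$ is admissible, against maximality.

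Therefore $k=\nu=2$ and $R=S$. The vectors $b_1,b_2$ span, together with $S$, a self-adjoint boundary condition $\widehat R$. For $s\in S$, equation \eqref{eq:swap} with $w=s$ and $w'=s_0,s_1,s_2$ yields
\[
\omega(Xs,b_1)=0,\qquad\omega(Xs,b_2)=-\omega(Ys,b_1),\qquad\omega(Ys,b_2)=0.
\]
So $Xs,Ys\in\widehat R$ whenever $s\in S$ satisfies the single equation $\omega(Ys,b_1)=0$. This proves (B).
\end{proof}

\subsection{The regular case}

Set $\delta_p=\dim V_p-\dim(R\cap W_p)$. This number is nonnegative, since $R\cap W_p$ is neutral.

\begin{lemma}\label{lem:reg}
In case (A) there is a polynomial $F(\xi,\eta)$ of degree $2\nu$ that vanishes to order at least $2\delta_p$ at every $p\in\Sigma$.
\end{lemma}
\begin{proof}
Define $R_0=R^*$ and $R_j=\{w\mid X^iw\in R\text{ for }0\le i<j\}$ for $j\ge1$. This is a decreasing chain with $R_1=R$. Both $X$ and $Y$ map $R_{j+1}$ into $R_j$. For $j=0$ this is admissibility; for $j\ge1$, apply (A) to the vectors $X^iw$. The intersection $R_\infty$ is therefore the largest subspace of $R$ invariant under $X$ and $Y$. Thus $R_\infty=\bigoplus_p(R\cap W_p)$.

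The maps $R_{j+1}/R_{j+2}\to R_j/R_{j+1}$ induced by $X$ are injective. Choose bases of these quotients successively, starting from the deepest one, as in the construction of Jordan chains. Since $\dim R_0/R_1=2\nu$, we obtain vectors $g_1,\dots,g_{2\nu}$ and integers $k_a\ge0$ such that, for every $j\ge0$,
\begin{equation}\label{eq:basis}
\{X^ig_a\mid 0\le i\le k_a-j\}\quad\text{is a basis of }R_j/R_\infty.
\end{equation}

We claim that there are polynomials $\phi_{a,b}$ such that
\begin{equation}\label{eq:phi}
Yg_b\equiv\sum_a\phi_{a,b}(X)g_a\pmod{R_\infty},\qquad\deg\phi_{a,b}\le k_a-k_b+1.
\end{equation}
If $k_b\ge1$, this follows from $Yg_b\in R_{k_b-1}$. If $k_b=0$, it follows from $YR^*\subset R^*+XR^*$. The latter inclusion holds because $(R^*+XR^*)^*=R_2$ and $\omega(YR^*,R_2)=\omega(R^*,YR_2)=0$.

Put $F(\xi,\eta)=\det(\eta I-\phi(\xi))$. By \eqref{eq:phi} its total degree is at most $2\nu$, and it contains the term $\eta^{2\nu}$.

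The space $P_pR^*$ is the $\omega$-orthogonal complement of $R\cap W_p$ in $W_p$. Hence $P_pR^*/(R\cap W_p)$ has dimension $2\delta_p$. By \eqref{eq:basis}, the map $c\mapsto\sum_ac_aP_pg_a$ sends $\C^{2\nu}$ onto this quotient. By \eqref{eq:phi}, it annihilates the columns of $\eta_pI-\phi(\xi_p)$. This matrix therefore has nullity at least $2\delta_p$. The order of vanishing of its determinant at $p$ is at least the nullity.
\end{proof}

\subsection{The singular case}

\begin{lemma}\label{lem:vessel}
In case (B), either $\Sigma$ lies on a real conic, or there is a self-adjoint subspace $L$, invariant under $X$ and $Y$, with $\dim(S\cap L)=n-3$.
\end{lemma}
\begin{proof}
Rotate the coordinates of $W$ so that $\widehat R$ is the graph of a Hermitian matrix $H$. By (B), the skew-Hermitian matrices $XH-HX$ and $YH-HY$ have a common kernel of dimension at least $n-3$. Let the $m\le3$ columns of $G$ form a basis of the sum of their ranges. Then
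\[
XH-HX=G\sigma_1G^*,\qquad YH-HY=G\sigma_2G^*,
\]
where $\sigma_1,\sigma_2$ are skew-Hermitian and have no common null vector.

For every $p$ we have $G^*V_p\ne0$. Otherwise $V_p$ would be invariant under $H$ and would contain an eigenvector of $H$, against \eqref{eq:nowave}. In particular $m\ge1$.

Since $XY=YX$, the commutator of $Y$ with $XH-HX$ equals that of $X$ with $YH-HY$. For $\Phi=YG\sigma_1-XG\sigma_2$ this reads $\Phi G^*=-G\Phi^*$. As $G$ has full column rank,
\begin{equation}\label{eq:vessel}
YG\sigma_1-XG\sigma_2=G\gamma\qquad\text{for some }\gamma=-\gamma^*.
\end{equation}

Let $D(\xi,\eta)=\eta\sigma_1-\xi\sigma_2-\gamma$. Choose $v\in V_p$ with $g=G^*v\ne0$. Then \eqref{eq:vessel} gives $g^*D(p)=0$. Since $D(p)$ is skew-Hermitian, $\adj D(p)$ is a multiple of $gg^*$. Moreover $g^*\sigma_1g=v^*(XH-HX)v=0$, and likewise $g^*\sigma_2g=0$. By Jacobi's formula, $p$ is a singular point of $\det D$. If $\det D$ is not the zero polynomial, Lemma~\ref{lem:curve} puts $\Sigma$ on a conic.

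Suppose now that $\det D\equiv0$. Its terms of degree $m$ show that $\sigma_1+t\sigma_2$ has a nonzero polynomial null vector $x(t)$. For real $t\ne t'$,
\[
x(t')^*(\sigma_1+t\sigma_2)x(t)=0=x(t')^*(\sigma_1+t'\sigma_2)x(t).
\]
So both forms $\sigma_j$ vanish on the span of the coefficients of $x$. Because there is no common null vector, this span has dimension at least two and is not all of $\C^m$. Hence $m=3$ and $\sigma_j=a_jw^*-wa_j^*$, with $w,a_1,a_2$ linearly independent.

We may therefore choose $G=[y,g_1,g_2]$ so that
\[
XH-HX=g_1y^*-yg_1^*,\qquad YH-HY=g_2y^*-yg_2^*.
\]
For real $\xi,\eta$ we then have
\[
D=\begin{bmatrix}-\gamma_0&-z^*\\ z&-\Gamma\end{bmatrix},\qquad
z=\begin{bmatrix}\eta\\-\xi\end{bmatrix}+z_0,\qquad
\det D=-\gamma_0\det\Gamma-z^*(\adj\Gamma)z,
\]
with $\gamma_0,z_0,\Gamma$ constant. The vanishing of the quadratic terms gives $\Gamma^T=-\Gamma$. Since also $\Gamma^*=-\Gamma$, we get $\Gamma=\left[\begin{smallmatrix}0&\kappa\\-\kappa&0\end{smallmatrix}\right]$ with $\kappa$ real.

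The last two columns of \eqref{eq:vessel} now read
\[
Xy=\kappa g_1+\mu_1y,\qquad Yy=\kappa g_2+\mu_2y
\]
for some scalars $\mu_j$. Commutators have trace zero, so $y^*g_j$ is real, and hence $\mu_j$ is real. Define
\[
L=\{(u,Hu+\tau y)\mid u\in\C^n,\ \tau\in\C,\ y^*u+\kappa\tau=0\}.
\]
This space is neutral and has dimension $n$, so it is self-adjoint. For a vector of $L$,
\[
X(u,Hu+\tau y)=(Xu,HXu+\tau'y),\qquad\tau'=\mu_1\tau-g_1^*u,
\]
and $y^*Xu+\kappa\tau'=\mu_1(y^*u+\kappa\tau)=0$. Thus $XL\subset L$, and in the same way $YL\subset L$.

Finally, $L\cap\widehat R$ is a hyperplane of $\widehat R$, so $S\cap L$ has codimension at most one in $S$. If $S\subset L$, then $L$ would be admissible, against the maximality of $S$.
\end{proof}

The next lemma shows that the second alternative forces a real structure.

\begin{lemma}\label{lem:real}
In the second alternative of Lemma~\ref{lem:vessel}, the pair $(X,Y)$ is of type 2.
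\end{lemma}
\begin{proof}
We work in the original coordinates of $W$. Write $S=S'\oplus\C s$ with $S'=S\cap L$. Then
\begin{equation}\label{eq:Sp}
S'=\{l\in L\mid\omega(l,Zs)=0\text{ for }Z=I,X,Y\}.
\end{equation}
Indeed, the right-hand side contains $S'$, and together with $s$ it spans an admissible subspace.

Choose an eigenbasis $l_k=(c_kv_k,d_kv_k)$ of $L$ in which the $v_k$ are joint eigenvectors of $X,Y$. By \eqref{eq:nowave}, $\omega(s,l_k)\ne0$. Modulo $L$, the vector $s$ is a combination of the vectors $(-d_kv_k,c_kv_k)$. Adjust the phases of the $v_k$ so that its coefficients are real.

Let $C$ be the antilinear isometry of $\C^n$ that fixes every $v_k$. It commutes with $X$ and $Y$, preserves $L$, and satisfies
\[
\omega(Cw,Cw')=-\overline{\omega(w,w')},\qquad Cs-s\in L.
\]
Hence \eqref{eq:Sp} gives $CS'=S'$. For $Z=I,X,Y$ we have $\omega(Cs,Zs)=0$, as one sees in the basis $v_k$, where $Z$ is diagonal. Since also $\omega(s,Zs)=0$, equation \eqref{eq:Sp} gives $Cs-s\in S'$. Thus $CS=S$, and after replacing $s$ by $(s+Cs)/2$ we have $Cs=s$.

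The map $u\mapsto C\bar u$ is unitary and preserves $S$. By Lemma~\ref{lem:S}(b), it equals $U^2$ for some $U=e^{\iu\varphi}e^{\iu\theta J}$. As $U=U^T$, we have $Cu=U\,\overline{U^*u}$. So the vectors $U^*v_k$ and $U^*s$ are real, and so are $t=U^*Xs$ and $t'=U^*Ys$, which lie in $S^*$. The eigenvalue of $X$ on $v_k$ is $\omega(Xs,l_k)/\omega(s,l_k)$, and similarly for $Y$. This is the description of type 2 with the data $U^*L$, $U^*s$, $t$, $t'$.
\end{proof}

We can now collect the results of this section.

\begin{theorem}\label{th:main}
Let $N$ be a complex matrix of order $n\ge3$ whose set of eigenvalues is not the vertex set of a complete quadrilateral. Then $N$ is normal and T+H if and only if it is of one of the types 1--7.
\end{theorem}
\begin{proof}
Sufficiency is Proposition~\ref{pr:suff}. For necessity, write $N=X+\iu Y$ and apply Lemma~\ref{lem:dich}. Case (B) is settled by Lemmas~\ref{lem:vessel} and~\ref{lem:real} and Proposition~\ref{pr:conic}.

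Consider case (A) with $\nu\le1$. By Lemmas~\ref{lem:reg} and~\ref{lem:curve}, the points with $\delta_p>0$ lie on a real line. After an affine change this line is $\eta=0$. At every other point, $R\cap W_p$ is self-adjoint in $W_p$. So $V_p$ has an orthonormal basis of eigenvectors of $R$, and hence of any self-adjoint boundary condition containing $R$. The pair is of type 1.

In case (A) with $\nu=2$ we have $R=S$. Lemma~\ref{lem:S}(a) gives $\delta_p\ge1$ for all $p$. So every point of $\Sigma$ is singular for the quartic $F$. By Lemma~\ref{lem:curve} and our assumption, $\Sigma$ lies on a real conic, and Proposition~\ref{pr:conic} applies.
\end{proof}

\section{Some special cases}\label{sec:special}

The assumption on the eigenvalues was used only in the last step of the proof. It can be dropped for three large classes of matrices.

\begin{theorem}\label{th:real}
A real, symmetric or persymmetric matrix of order $n\ge3$ is normal and T+H if and only if it is of one of the types 1--7.
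\end{theorem}
\begin{proof}
Let $N$ be a normal T+H matrix of none of the seven types. By the proof of Theorem~\ref{th:main}, we are in case (A) with $R=S$. In the notation of Lemma~\ref{lem:reg},
\[
F=\prod_{i=1}^4(\eta-\eta_i(\xi)),
\]
where the lines $\ell_i:\eta=\eta_i(\xi)$ form a complete quadrilateral with vertex set $\Sigma$. At each vertex $F$ vanishes to order exactly two. So $\delta_p=1$, the matrix $\eta_pI-\phi(\xi_p)$ has nullity two, and $\dim R_\infty=n-6$.

\emph{Step 1: splitting along the four lines.} The matrix $\phi(\xi)$ is diagonalizable for every $\xi\in\C$, since its multiple eigenvalues occur only at the vertices. Consider its spectral projections
\[
\Pi_i(\xi)=\prod_{j\ne i}\frac{\phi(\xi)-\eta_j(\xi)I}{\eta_i(\xi)-\eta_j(\xi)}.
\]
The numerator vanishes at the three simple zeros of the denominator, so $\Pi_i$ is a matrix polynomial. By \eqref{eq:phi}, its $(a,b)$ entry has degree at most $k_a-k_b$.

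The map $c\mapsto\sum_ac_a(X)g_a$ from $\C[\xi]^4$ to $W/R_\infty$ carries multiplication by $\xi$ and by $\phi$ to $X$ and $Y$. By \eqref{eq:basis}, it identifies $\{c\mid\deg c_a\le k_a\}$ with $S^*/R_\infty$, and $\{c\mid\deg c_a<k_a\}$ with $S/R_\infty$. Each $\Pi_i$ preserves these two spaces, and its range in $\C[\xi]^4$ is a free module of rank one.

Let $s_i\in W$ represent the image of a generator of this module. Then there are integers $m_i\ge-1$ such that the vectors $X^js_i$ with $0\le j\le m_i$ form a basis of $S^*/R_\infty$, and those with $j<m_i$ form a basis of $S/R_\infty$. Since $(Y-\eta_i(X))s_i\in R_\infty$, we may assume that $P_ps_i=0$ for $p\notin\ell_i$.

At $p=\ell_i\cap\ell_j$, the two-dimensional space $P_pS^*/(S\cap W_p)$ lies in the span of $P_ps_i$ and $P_ps_j$. So these two vectors are independent modulo $S\cap W_p$.

Suppose that $m_i\ge2$, and take $p\in\ell_i\cap\Sigma$. Then $w=P_ps_i$ equals $q(X)s_i$ for a quadratic polynomial $q$. Thus $w\in S^*\setminus S$ and $\omega(w,w)=\omega(w,s_i)=0$, against \eqref{eq:max}. Since $\dim S^*/R_\infty=8$, it follows that $m_i=1$ for all $i$. So the $s_i$ form a basis of $S/R_\infty$, and the $Xs_i$ form a basis of $S^*/S$.

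\emph{Step 2: a semidefinite form.} For $i\ne j$ and $p=\ell_i\cap\ell_j$ we have $\omega(Xs_i,Xs_j)=\xi_p^2\,\omega(s_i,s_j)=0$. Since $\omega$ is nondegenerate on $S^*/S$, we get $\omega(Xs_i,Xs_i)\ne0$. Hence $\omega(Zs_i,Zs_i)\ne0$ for every real combination $Z$ of $I,X,Y$ whose affine function is not constant on $\ell_i$.

Let $p,q$ be two vertices outside $\ell_i$. Each of the other three lines contains one of them. So the space
\[
S_{p,q}=\{s\in S\mid P_ps=P_qs=0\}
\]
contains $s_i$ and lies in $\C s_i+R_\infty$. The form $\omega(Zs,Zs)$ is therefore nonzero and semidefinite on $S_{p,q}$.

Let $\Theta$ be one of the maps $u\mapsto\bar u$ and $u\mapsto J\bar u$. It preserves $S$ and changes the sign of $\omega(w,w)$. If $\Theta$ commuted with $Z$, $P_p$ and $P_q$, it would preserve $S_{p,q}$ and change the sign of the above form. This is impossible.

\emph{Step 3: the three classes.} If $N$ is symmetric, the first map commutes with $X$ and $Y$. If $N$ is persymmetric, the second one does. Both cases contradict Step 2.

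Let $N$ be real, and view the quadrilateral in the plane of the eigenvalues of $N$. It is symmetric about the real axis. The number of its self-conjugate lines is even, and at most one line is vertical. If there were two self-conjugate lines, one would be the real axis, and the conjugate pair would meet on it. Three lines would then be concurrent.

So the lines are $\ell,\bar\ell,\ell',\bar\ell'$, and none is horizontal. The vertices are two real points together with $p=\ell\cap\ell'$, $q=\ell\cap\bar\ell'$, $\bar p$ and $\bar q$. The point $p$ is not real, and it shares a line with $q$ and one with $\bar q$. So no other vertex has the same imaginary part as $p$, and the same holds for $q$.

Thus $P_p$ and $P_q$ are real polynomials in $Z=(N-N^T)/(2\iu)$. Hankel matrices are symmetric, so $Z$ is a Hermitian Toeplitz matrix and commutes with $u\mapsto J\bar u$. This contradicts Step 2 for the line $\bar\ell$.
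\end{proof}

Applying Theorem~\ref{th:real} to the symmetric matrix $X+\iu Y$ solves a commutation problem.

\begin{corollary}
Two real symmetric matrices $X,Y$ of order $n\ge3$ are commuting T+H matrices if and only if $X+\iu Y$ is of one of the types 1--7.
\end{corollary}

Lemma~\ref{lem:proj} locates the algebras of the Introduction within the classification.

\begin{corollary}
For $n\ge3$, all the powers of a normal matrix $N$ are T+H if and only if $N$ is diagonalized by orthonormal eigenvectors of a self-adjoint boundary condition.
\end{corollary}
\begin{proof}
If all the powers are T+H, so are the spectral projections, and Lemma~\ref{lem:proj} applies. Conversely, every power of such a matrix leaves the boundary condition invariant.
\end{proof}

\section{Conclusions}\label{sec:concl}

The normal T+H matrices of order $n\ge3$ have been classified in the real, symmetric and persymmetric cases. For general complex matrices they have been classified outside a single spectral configuration. The algebras $\mathcal P_{\alpha,\beta}$ with real parameters belong to the first of seven families. Five further families have their eigenvalues on a conic. The remaining one, which we have not met in the literature, contains the matrices \eqref{eq:new}.

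One question is left open: is there a normal T+H matrix outside the seven families? It would have exactly six distinct eigenvalues, at the vertices of a complete quadrilateral. It would be neither real, nor symmetric, nor persymmetric, and it would have the structure found in Step 1 of the proof of Theorem~\ref{th:real}.

\end{document}
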